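# Keys or Outcomes? Secure Adaptive Group Testing at Constant Prevalence

Claude

*Autonomous unpublished manuscript*

## Abstract

*Group Testing* (GT) finds the defective items in a population by testing pools. In *Secure Adaptive GT*, an eavesdropper sees each outcome with probability $\delta$, and the lab has a private link of rate $R_f$ to the mixer who builds the pools. For a bounded number of defectives, Cohen, Cohen and Gurewitz found the capacity to be $\min\{1,1-\delta+R_f\}$, attained by sending only keys over the link.

We study how much of this survives when a constant fraction $p$ of the items is defective, under the same weak secrecy criterion. The capacity equals $1-\delta+R_f$ if and only if $1-\delta+R_f\le h(p)/(2\max\{p,1-p\})$, where $h$ is the binary entropy. For $p\ge1/2$, keys alone are optimal, and we determine the capacity for all $\delta$ and $R_f$. For every $p<1/2$, there is an open set of parameters where the link must also carry outcomes. This includes $p\ge(3-\sqrt5)/2$, where pooling independent items is useless without secrecy.

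Finally, for $p<1/2$ and $0<\delta<1-h(p)/(2(1-p))$, a link of rate $R_f\to0$ raises the capacity by $R_f^{\kappa+o(1)}$, where
$$\kappa=\frac{\ln(1/(1-p))}{1+\ln(1/(1-p))}<0.41 .$$
Keys alone raise it by only $O(R_f)$. The exponent comes from matching bounds on the feedback needed to save negative tests.

## I. Introduction

Dorfman [1] proposed pooling blood samples, so that one negative test clears many patients. Pooling helps when defectives are rare. If items are defective independently with probability $p$, Ungar [2] showed that it stops helping at
$$p_U=(3-\sqrt5)/2\approx0.382 .$$

Test outcomes are also sensitive. *Secure GT* [3] requires that an eavesdropper who sees a fraction $\delta$ of them learn essentially nothing. In *Secure Adaptive GT* (SAGT), Cohen, Cohen and Gurewitz [4] add a private link of rate $R_f$ from the lab to the mixer. The link can carry *keys*, which are random bits used to hide the outcomes. It can also carry *reports*, which describe earlier outcomes and guide later pools.

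For $K=O(1)$ defectives, [4] shows that keys alone reach the capacity $\min\{1,1-\delta+R_f\}$. Its authors remark that the choice between keys and reports is unclear for finite length and zero error. We show that the choice already affects the capacity once the prevalence is constant.

### Main Contribution

Secrecy depends on how the outcomes divide between positive and negative, because a balanced outcome sequence leaves more uncertainty in the erased positions. When $p<1/2$, the best key-only algorithm tests items individually and, if it is short of key, adds decoy tests that are positive by design.

A large pool is almost as good a decoy, since it is almost always positive. When it is negative, however, it clears many items with a single negative outcome. Replacing decoys by large pools therefore improves the balance. The price is a short report naming the items left undetermined.

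We find this price up to lower-order terms in the exponent. With $O(N)$ tests, saving $sN$ negative outcomes relative to individual testing takes
$$s^{\,1+1/\ln(1/(1-p))+o(1)}N\quad\text{report bits},\qquad s\to0,$$
provided that a linear number of spare tests is available. The lower bound holds for all adaptive algorithms. We also show that reports displace keys bit for bit. Together, these facts give the results in the abstract. In particular, under the i.i.d. prior, the prevalence beyond which individual testing (with decoys) is always optimal moves from $p_U$ to exactly $1/2$.

Section II gives the model and Section III reviews earlier work. Section IV states the results. The direct part is proved in Section V, the converse in Section VI, and the capacity statements in Section VII. Section VIII concludes.

## II. Problem Formulation

Fix $0<p<1$, $0<\delta<1$ and $R_f\ge0$. Put $q=1-p$ and $m=\max\{p,q\}$. We write $\log$ for the base-2 logarithm.

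The defective set is $W\subseteq[N]$, and $\mathcal H=[N]\setminus W$ is the set of healthy items. We treat two priors:

- the *fixed prior* of [4], in which $W$ is uniform among sets of size $K=\lfloor pN\rfloor$;
- the *i.i.d. prior*, in which each item is defective independently with probability $p$.

All statements hold for both priors unless one is named. The fixed prior is the i.i.d. prior conditioned on an event of probability $\Theta(N^{-1/2})$. Hence, for every event $\mathcal E$,
$$P_{\rm fixed}(\mathcal E)\le O(\sqrt N)\,P_{\rm iid}(\mathcal E).\tag{1}$$
When using (1), we extend an algorithm arbitrarily to outcome sequences that cannot occur under the fixed prior.

There are $T$ tests. Before test $t$, the lab sends a symbol $F_t\in\mathcal F_t$, drawn from a distribution that depends on $(Y^{t-1},F^{t-1})$. The alphabets are fixed and satisfy
$$\sum_{t=1}^T\log|\mathcal F_t|\le R_fT .$$
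The mixer chooses a pool $P_t\subseteq[N]$, possibly empty, as a function of $F^t$ and its private randomness $M$. The outcome $Y_t$ is $1$ (positive) if $P_t$ meets $W$, and $0$ (negative) otherwise. The pools form the testing matrix $\mathbf X$.

The eavesdropper, Eve, observes $Z^T$, in which each outcome is erased independently with probability $1-\delta$. The lab outputs $\hat W(Y^T,F^T)$.

**Definition 1.** A number $\tau$ of tests per item is *achievable* if some sequence of algorithms with $T/N\to\tau$ is reliable and weakly secure, that is,
$$P(\hat W\ne W)\to0,\qquad \tfrac1T I(W;Z^T)\to0 .$$
The infimum of the achievable values is $\tau^*$, and the *secrecy capacity* is $C_s=h(p)/\tau^*$. An algorithm is *key-only* if the lab generates $F^T$ without using the outcomes.

## III. Related Work

The formula of [4] is that of an erasure wiretap channel [5] with secure rate-limited feedback. For physically degraded wiretap channels, Ardestanizadeh et al. [6] proved that keys are optimal and that the link adds at most $R_f$ to the capacity. The converse in [4] applies at any prevalence, while its direct part assumes $K=O(1)$. We know of no stronger published converse for SAGT at constant prevalence, apart from bounds that hold without secrecy.

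One such bound is Ungar's, which we use in the following form.

**Fact 1 [2].** Under the i.i.d. prior with $p\ge p_U$, every adaptive procedure that always classifies all items correctly uses at least $N$ tests in expectation.

Without adaptivity, Aldridge [7] proved that individual testing is optimal at every constant prevalence. His proof, like that of Mézard and Toninelli [8], applies a correlation inequality to *disguised* items. Coja-Oghlan et al. [9] and Bay, Price and Scarlett [10] strengthened the method by finding many independent disguise events. Our converse builds on these ideas. It differs in counting only negative tests, and in finding the sharp exponent of the resulting large-deviation rate. Constraints on the number of *positive* responses were studied by De Bonis [11].

We also use Harris's inequality [12], a maximum-degree exposure in the style of Kleitman and Winston [13], and the following consequence of the tail bound of Gavinsky, Lovett, Saks and Srinivasan.

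**Fact 2 [14, Theorem 1.1].** Let $L$ be a sum of indicators that are functions of independent variables, where each variable affects at most $r$ indicators. If $\mathbb EL=\mu$, then for $0<x<1$,
$$P(L\le(1-x)\mu)\le\exp\!\big(-x^2\mu/(2r)\big).$$

The direct part combines Kautz–Singleton pools [15], the definite-defectives rule [16], and a standard resolvability estimate [17]. Making some tests positive on purpose was suggested in a remark of [3].

## IV. Main Results

For $a,b\ge0$, let $\Phi(a,b)=(a+b)\,h\big(a/(a+b)\big)$. There are $2^{(\Phi(a,b)+o(1))N}$ strings with $aN$ zeros and $bN$ ones. Define
$$f(\tau,s)=\Phi(q-s,\ \tau-q+s),\qquad \beta=1+\frac1{\ln(1/q)} .$$
Here $s$ is the number of negative outcomes saved per item, relative to individual testing. For $\tau\ge1$, let
$$G(\tau)=\tau\,h\big(\max\{1/2,\ m/\tau\}\big).$$
This function is continuous and strictly increasing, and $G(1)=h(p)$. Finally, set
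$$\tau_{\rm key}=\min\{\tau\ge1:\ (1-\delta)G(\tau)+R_f\tau\ge h(p)\}.\tag{2}$$

### A. Direct (Sufficiency)

**Theorem 1.**

(a) Every $\tau>\tau_{\rm key}$ is achievable by key-only algorithms.

(b) Let $\tau_1>1$ and $1<\beta_1<\beta$. There is $s_0=s_0(p,\tau_1,\beta_1)>0$ such that $\tau\ge\tau_1$ is achievable whenever, for some $0<s\le s_0$,
$$s^{\beta_1}\le R_f\tau\quad\text{and}\quad(1-\delta)f(\tau,s)+R_f\tau-s^{\beta_1}>h(p).\tag{3}$$

(c) If $p<p_U$ and $R_f>\delta h(p)$, then some $\tau<1$ is achievable.

### B. Converse (Necessity)

The converse has the same form as (3). Write $s^+=\max\{s,0\}$.

**Theorem 2.** Let $\bar\tau<\infty$ and $\beta_2>\beta$. There is $c=c(p,\bar\tau,\beta_2)>0$ such that, for every achievable $\tau<\bar\tau$, some $s\in[1-\tau,q]$ satisfies
$$c(s^+)^{\beta_2}\le R_f\tau\quad\text{and}\quad(1-\delta)f(\tau,s)+R_f\tau-c(s^+)^{\beta_2}\ge h(p).\tag{4}$$
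For key-only algorithms, this holds with $s\le0$. Moreover, $\tau\ge1$ if $p\ge1/2$, or if the prior is i.i.d. and $p\ge p_U$.

### C. Secrecy capacity at constant prevalence

We distinguish three ranges of the parameters.

| Range | Condition | Value of $\tau_{\rm key}$ |
|---|---|---|
| scarce | $1-\delta+R_f\le h(p)/(2m)$ | $h(p)/(1-\delta+R_f)$ |
| ample | $R_f\ge\delta h(p)$ | $1$ |
| intermediate | neither condition holds | strictly between $1$ and $2m$ |

For every $p\neq1/2$, the intermediate range contains a nonempty open set: take $\delta$ small and $0<R_f<\delta h(p)$.

**Theorem 3.**

(a) The infimum of the values achievable by key-only algorithms is $\tau_{\rm key}$.

(b) We have $C_s=h(p)/\tau_{\rm key}$ if $p\ge1/2$, if $R_f=0$, or in the scarce range. Under the i.i.d. prior, this also holds in the ample range when $p\ge p_U$.

(c) We have $C_s>h(p)/\tau_{\rm key}$ in the intermediate range when $p<1/2$ and $R_f>0$. This also holds when $p<p_U$ and $R_f>\delta h(p)$.

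(d) We have $C_s\le1-\delta+R_f$, with equality exactly in the scarce range.

Under the i.i.d. prior, parts (b) and (c) decide whether keys alone are optimal for all parameters, except on the surface $R_f=\delta h(p)$ with $p<p_U$.

**Theorem 4.** Fix $p<1/2$ and $0<\delta<1-h(p)/(2q)$. As $R_f\downarrow0$,
$$C_s(R_f)-C_s(0)=R_f^{\kappa+o(1)},\qquad\kappa=\frac1\beta=\frac{\ln(1/q)}{1+\ln(1/q)} .$$
For key-only algorithms, the corresponding gain is $O(R_f)$.

Thus the gain in capacity per unit of feedback rate is unbounded, whereas it is at most one on a physically degraded wiretap channel. For example, take $p=0.4$ and $\delta=0.1$. Without secrecy, no amount of feedback improves on individual testing of independent items. With secrecy, the gain is $R_f^{0.338\ldots+o(1)}$. This is an asymptotic statement, and we make no claim about the size of the gain at a given $R_f$.

## V. Code Construction and a Proof for Theorem 1

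We first show how to make a non-secure procedure secure, and then give the three procedures we need. Integer parts are omitted. When $R_f>0$, a bounded number of extra empty tests pays for any rounding on the link.

A *plan* with parameters $(a,b,u,j)$, where $a,b>0$, is a deterministic procedure with at most three stages of fixed lengths and the following properties.

- The first stage has $(a+b)N$ fixed pools. With probability $1-o(1)$, the number of negative ones is $(a+o(1))N$.
- The later stages have $uN$ tests in total. Their pools are determined by reports on earlier stages, of total length $jN$ bits.
- The procedure recovers $W$ with probability $1-o(1)$.

**Lemma 1.** Given a plan, put $\tau=a+b+u$ and $k=R_f\tau-j-u$. If $k\ge0$ and $(1-\delta)\Phi(a,b)+k>h(p)$, then $\tau$ is achievable. If $u=j=0$, the resulting algorithm is key-only.

Parts 1)–4) prove the lemma. Write $\Phi=\Phi(a,b)$, and choose $\epsilon>0$ with $(1-\delta)\Phi+k>h(p)+2\epsilon$.

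#### 1) Codebook Generation

Let $r=\max\{0,\delta\Phi+\epsilon-k\}$. For the first stage, draw $2^{(k+r)N}$ independent uniform permutations of its tests. Index them by a key of $kN$ bits and a private index of $rN$ bits.

For a later stage of length $T_i$, draw $2^{T_i}$ independent uniform permutations, indexed by a key of $T_i$ bits. All codebooks are public.

#### 2) Key Generation and Testing

The lab sends independent uniform keys for all stages in $F_1$. The mixer draws the private index uniformly. It performs each stage in the order given by the selected permutation.

After each stage, the lab undoes the permutation and sends the report prescribed by the plan. The link carries $(k+u+j)N=R_fT$ bits.

#### 3) Decoding and Reliability

Only the private index is unknown to the lab, so suppose $r>0$. Then $r+h(p)<\Phi-\epsilon$.

Let $\mathcal Y$ be the set of unpermuted first-stage outcomes produced by sets $w$ with $\big||w|-pN\big|\le N^{2/3}$. Then $|\mathcal Y|\le2^{(h(p)+o(1))N}$. The lab looks for the unique private index whose inverse permutation maps the observed outcomes into $\mathcal Y$.

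The true index qualifies with probability $1-o(1)$. A false index gives a uniform string of the observed weight, and with probability $1-o(1)$ there are $2^{(\Phi-o(1))N}$ such strings. Averaged over codebooks, the error probability is therefore at most
$$o(1)+2^{(r+h(p)-\Phi+o(1))N}=o(1).$$

#### 4) Information Leakage at the Eavesdropper

Consider the ideal process in which the lab always undoes the permutations correctly. It agrees with the real process with probability $1-o(1)$. By Fano's inequality, their leakages differ by $o(N)$.

In the ideal process, the unpermuted outcomes are functions of $W$. Given $W$ and the codebooks, Eve's observations of different stages are independent. Hence the leakage is at most the sum of the leakages of the stages.

Fix a stage with $2^\ell$ permutations. Condition on $W$ and on the set $\mathcal S$ of unerased positions. Let $Q$ be the law of the restriction to $\mathcal S$ of a uniform string with the same weight as the stage's outcome. Eve's observation has law $\hat Q$, the empirical distribution of $2^\ell$ independent samples from $Q$.

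The weight has entropy at most $\log(T+1)$, so the stage leaks at most $\log(T+1)+\mathbb E\,D(\hat Q\|Q)$. Given one sample $z$, the expectation of $\hat Q(z)$ is at most $2^{-\ell}+Q(z)$. By Jensen's inequality,
$$\mathbb E\,D(\hat Q\|Q)\le\mathbb E\log\Big(1+\frac{2^{-\ell}}{Q(z)}\Big),\qquad z\sim Q.\tag{5}$$

In a stage of length $T_i$, we have $Q(z)\ge2^{-T_i}$ on the support of $Q$. Thus (5) is at most $1$ for each later stage.

In the first stage, with probability $1-o(1)$, the string $z$ has $(\delta a+o(1))N$ zeros and $(\delta b+o(1))N$ ones. There are $2^{(\delta\Phi+o(1))N}$ such strings, and $\ell\ge(\delta\Phi+\epsilon)N$. Hence $Q(z)\ge2^{-\ell}$ with probability $1-o(1)$. The logarithm in (5) never exceeds $T+1$, so (5) is $o(N)$.

By Markov's inequality, some sequence of codebooks has both vanishing error and leakage $o(N)$. This proves Lemma 1. ∎

In the plans below, all counts are sums over independent blocks of bounded size under the i.i.d. prior. Hoeffding's inequality and (1) give their concentration under both priors.

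#### 5) Individual Tests and Decoys: Theorem 1(a)

Test every item individually, and add $(\tau-1)N$ decoys. A negative decoy is the empty pool. A positive decoy is the whole population, which is positive unless $W=\emptyset$.

Choose the decoys to make the expected numbers of positive and negative outcomes as equal as possible. Then $\Phi(a,b)=G(\tau)$ and $u=j=0$. Lemma 1 applies to every $\tau>\tau_{\rm key}$. ∎

#### 6) Large Pools: Theorem 1(b)

Choose $\xi\in(0,1)$ with $1+\xi/\ln(1/q)>\beta_1$, and put $\gamma=q(1-\xi)/2$. Let $g$ be the largest integer with
$$(s/\gamma)\,q^{1-g}\le(\tau_1-1)/2 .\tag{6}$$
Then $g=(1+o(1))\ln(1/s)/\ln(1/q)$ as $s\to0$. All estimates in this part are for sufficiently small $s$.

Let $\Delta=\lceil\xi gq^{1-g}\rceil$, and take a prime $\pi\ge\max\{g,\Delta\}$. A *block* consists of the items $\mathbb Z_\pi\times[g]$ and the pools
$$\{(x+yi,\ i):i\in[g]\},\qquad x\in\mathbb Z_\pi,\ y\in[\Delta].$$
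Each item lies in $\Delta$ pools, and two pools share at most one item. Per item, a block has $\Delta/g\le q^{1-g}$ pools, of which $\Delta q^g/g\le q-\gamma$ are negative in expectation.

Call an item *cleared* if it lies in a negative pool. Call it *determined* if it is cleared, or if it is the only uncleared member of some positive pool. If item $i$ is undetermined, one of the following holds.

- Every pool through $i$ contains another defective. This has probability $(1-q^{g-1})^\Delta$.
- In some pool through $i$ all other members are healthy, and one of them has all its other $\Delta-1$ pools positive. This has probability at most $\Delta(g-1)q^{g-1}(1-q^{g-1})^{\Delta-1}$.

Both calculations use that the pools through an item are otherwise disjoint. The sum of the two bounds is at most $2g^2e^{-\xi g}$.

Put $\sigma N$ items into blocks, where $\sigma=s/(q-\Delta q^g/g)\le s/\gamma$. Define
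$$u=3g^2e^{-\xi g}s/\gamma=s^{1+\xi/\ln(1/q)+o(1)} .$$
The first stage consists of the block pools, individual tests of all other items, and enough positive decoys to reach $(\tau-u)N$ tests. There is room for these by (6), since $u\le(\tau_1-1)/2$. Thus $a=q-s$ and $b=\tau-u-q+s\ge p$.

With probability $1-o(1)$, at most $uN$ items are undetermined. The lab names them using $h(u)N$ bits. The second stage tests them individually, padded with empty pools to length $uN$.

We have $\partial_b\Phi(a,b)=\log(1+a/b)\le\log(1/p)$ for $a\le q$ and $b\ge p$. Hence
$$\Phi(a,b)\ge f(\tau,s)-u\log(1/p).$$
By the choice of $\xi$, we also have $h(u)+u+u\log(1/p)\le s^{\beta_1}$. So (3) implies both hypotheses of Lemma 1, with $j=h(u)$. ∎

#### 7) Pairs: Theorem 1(c)

This plan uses Ungar's pair test [2]. Since $p<p_U$, we can choose $\eta>0$ with $2\eta<q^2-p$.

In the first stage, test $\sigma N$ disjoint pairs, and test all other items individually. In the second, test the first member of each positive pair. In the third, test the second member whenever the first was defective. Allot $(1-q^2+\eta)\sigma N$ and $(p+\eta)\sigma N$ tests to the last two stages.

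This gives $j=2\sigma$ and $\tau=1-(q^2-p-2\eta)\sigma<1$. As $\sigma\to0$, we have $k\to R_f>0$ and
$$(1-\delta)\Phi(a,b)+k\to(1-\delta)h(p)+R_f>h(p).$$
Lemma 1 applies for small $\sigma$. ∎

## VI. Converse (Necessity)

Fix a reliable and weakly secure sequence of algorithms with $T/N\to\tau<\bar\tau$. Let $T_-$ be the number of negative tests. Passing to a subsequence, assume that
$$\mathbb ET_-/N\to q-s .$$
We measure the use of reports by $J=I(W;\mathbf X)$. For key-only algorithms, $J=0$.

### A. Reports displace keys

**Lemma 2.** We have $J\le R_fT$ and
$$h(p)+J/N\le(1-\delta)f(\tau,s)+R_f\tau+o(1).$$

*Proof.* The variables $(W,M,F^{t-1})$ determine $Y^{t-1}$. Given $(Y^{t-1},F^{t-1})$, the symbol $F_t$ is independent of $(W,M)$. Therefore
$$
\begin{aligned}
H(F^T|Y^T)&\le\sum_tH(F_t|F^{t-1},Y^{t-1})=H(F^T|W,M)\\
&=H(F^T|M)-I(W;F^T|M)\ \le\ R_fT-J .
\end{aligned}
$$
The last step holds because $\mathbf X$ is a function of $(M,F^T)$ and $M$ is independent of $W$. In particular, $J\le R_fT$.

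By concavity of $h$,
$$H(Y^T|Z^T)\le(1-\delta)\sum_tH(Y_t)\le(1-\delta)\,T\,h(\mathbb ET_-/T).$$
Substitute both estimates into
$$H(W)\le I(W;Z^T)+H(Y^T|Z^T)+H(F^T|Y^T)+H(W|Y^T,F^T).$$
The first term on the right is $o(N)$ by secrecy, and the last is $o(N)$ by Fano's inequality. Finally, $H(W)=(h(p)+o(1))N$. ∎

### B. Few items are disguised

An item is *disguised* if every pool containing it contains a defective other than the item itself. A healthy item is disguised exactly when it lies in no negative pool. Put $d=N^{2/3}$.

**Lemma 3.** With probability $1-o(1)$, at most $d$ items are disguised. Consequently, $s\ge1-\tau$. Moreover, $\tau\ge1$ if $p\ge1/2$, or if the prior is i.i.d. and $p\ge p_U$.

*Proof.* Use the i.i.d. prior, and fix all the randomness of the lab and the mixer. Changing the status of one disguised item leaves the entire run unchanged, by induction on $t$. So if a correctly decoded set $w$ has more than $d$ disguised items, its transcript has probability at least $d\,\frac{1-m}{m}P(w)$.

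Different correctly decoded sets have different transcripts. Summing over them,
$$P_{\rm iid}(\hat W=W,\ \text{more than }d\text{ items are disguised})=O(1/d).$$
Reliability and (1) give the first claim under both priors.

Each undisguised defective is the only defective in some pool. Hence there are at least $(p-o(1))N$ positive tests in expectation. This gives $\tau-q+s\ge p$, that is, $s\ge1-\tau$.

Now let $p\ge1/2$. Mark each defective independently with probability $(p-q)/p$, and let $V$ be the marked set. Under the i.i.d. prior, given $V$, the other $N-|V|$ statuses are uniform. Given $V$ and the algorithm's randomness, the run is a binary decision tree that branches only at pools missing $V$.

Such a tree has at most $2^\ell$ leaves of depth at most $\ell$. So the probability of decoding correctly with at most $N-|V|-d$ pools missing $V$ is at most $2^{-d}$. By (1), it is also $o(1)$ under the fixed prior. When at most $d$ items are disguised, at least $|V|-d$ pools meet $V$. Hence $T\ge N-2d$ for large $N$.

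Finally, let the prior be i.i.d. and $p\ge p_U$. After running the algorithm, test the pool $[N]\setminus\hat W$. Then test individually every item that is not determined, in the sense of Section V. This procedure always classifies all items correctly. If $\hat W=W$, every healthy item is cleared and every undisguised defective is determined. The expected number of tests is therefore $T+o(N)$, and Fact 1 gives $\tau\ge1$. ∎

### C. Fixed pools rarely save negative tests

The next lemma is the main step. It places no restriction on the sizes or overlaps of the pools.

**Lemma 4.** Let $\beta_2>\beta$. There is $c=c(p,\bar\tau,\beta_2)>0$ with the following property. For each fixed $x\in(0,1]$, all sufficiently large $N$, and every fixed family of at most $\bar\tau N$ pools, the event
$$\mathcal E_x=\big\{T_-\le|\mathcal H|-xN,\ \text{and at most }d\text{ items are disguised}\big\}$$
satisfies $P_{\rm iid}(\mathcal E_x)\le2^{-cx^{\beta_2}N}$.

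*Proof.* It suffices to prove this with $c=1$ for all $x\le x_0$, where $x_0=x_0(p,\bar\tau,\beta_2)\in(0,1)$. Larger values of $x$ then follow from $\mathcal E_x\subseteq\mathcal E_{x_0}$, with $c=x_0^{\beta_2}$.

Choose $\epsilon>0$ so small that $\lambda=1-\epsilon$ exceeds $q$ and
$$1+(1+\epsilon)\,\frac{\lambda^{-3}+\ln(1/\lambda)}{\ln(\lambda/q)}<\beta_2 .\tag{7}$$
This is possible because the left side tends to $\beta$ as $\epsilon\to0$. Put
$$g=\Big\lceil\frac{(1+\epsilon)\ln(1/x)}{\ln(\lambda/q)}\Big\rceil,\qquad n_0=\frac{xN}{g^2}.$$
Throughout, $x$ is sufficiently small, and $N$ is sufficiently large given $x$.

Generate $\mathcal H$ in two rounds. First include each item in a set $U$ independently with probability $q/\lambda$. Then keep each item of $U$ in $\mathcal H$ independently with probability $\lambda$. Call a pool *live* if it is contained in $U$. Only live pools can be negative.

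*Step 1: bounding the pool sizes.* Start with $B=\emptyset$ and scan the live pools in order. While the current pool has more than $g$ items outside $B$, add the $g$ smallest of these items to $B$.

Let $\ell=\lceil xN/(4g)\rceil$. If at least $\ell$ additions occur, the first $\ell$ are specified by a multiset of $\ell$ pool indices. This multiset determines $\ell g$ distinct items, all of which must lie in $U$. Since $(q/\lambda)^g\le x^{1+\epsilon}$, the probability of at least $\ell$ additions is at most
$$\binom{T+\ell}{\ell}(q/\lambda)^{\ell g}\le\Big(e\big(1+4g\bar\tau/x\big)x^{1+\epsilon}\Big)^\ell\le2^{-xN/(4g)} .\tag{8}$$

From now on, fix a set $U$ for which fewer than $\ell$ additions occur. Then $|B|\le xN/4$, and every live pool has at most $g$ items outside $B$.

*Step 2: bounding the degrees.* Reveal the status of every item of $B$. We will reveal further items of $U$ one at a time.

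At any moment, an *edge* is the unrevealed part of a live pool that contains no revealed defective. Edges are counted with multiplicity. An edge is *long* if it has at least two items. Let $\Sigma$ be the total size of the long edges, so that initially $\Sigma\le g\bar\tau N$.

While some unrevealed item lies in more than $\Sigma/n_0$ long edges, reveal the first such item. Whatever its status, $\Sigma$ decreases by more than $\Sigma/n_0$, and by at least $1$. After $\lceil n_0\ln(g\bar\tau N/n_0)\rceil$ steps we would have $\Sigma\le n_0$. So the number of steps is at most
$$n_0\big(\ln(g^3\bar\tau/x)+1\big)+1\le xN/4,$$
where we used $\ln(1/x)=O(g)$.

Condition on everything revealed. At most $xN/2$ items of $U$ have been revealed, and the others are healthy independently with probability $\lambda$. Let $L$ be the number of long edges contained in $\mathcal H$, and let
$$\mu=\mathbb EL=\sum_{e\text{ long}}\lambda^{|e|}.$$
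Every edge has size at most $g$, so $\Sigma\le g\lambda^{-g}\mu$. The largest number $\Delta$ of long edges through an item therefore satisfies
$$\Delta\le g\lambda^{-g}\mu/n_0 .\tag{9}$$

Call an unrevealed item of $U$ *free* if it does not form a one-item edge, and let $n$ be the number of free items. Let $n'$ be the number of healthy unrevealed items that are not free. Each of the latter has its own negative pool, which is not counted in $L$. Hence
$$T_-\ge L+n',\qquad|\mathcal H|\le xN/2+n+n' .$$
It follows that $\mathcal E_x$ implies $L\le n-xN/2$. We may thus assume $n\ge xN/2\ge n_0$.

*Step 3: the case $\mu\ge n/\lambda$.* Here $\mathcal E_x$ implies $L\le(1-\epsilon)\mu$. By Fact 2 and (9), its conditional probability is at most
$$\exp\Big(-\frac{\epsilon^2\mu}{2\Delta}\Big)\le\exp\Big(-\frac{\epsilon^2\lambda^gn_0}{2g}\Big).\tag{10}$$

*Step 4: the case $\mu<n/\lambda$.* For large $g$,
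$$-\ln(1-\lambda^{r-1})\le\frac g{\lambda^2}\cdot\frac{\lambda^r}r\qquad(2\le r\le g).\tag{11}$$
Indeed, once $r$ exceeds a constant depending on $\epsilon$, the left side is at most $\lambda^{r-2}$. For the finitely many smaller $r$, the right side grows with $g$.

Let $A_i$ be the event that the free item $i$ is healthy and that no long edge through $i$ is contained in $\mathcal H$. On $A_i$, item $i$ lies in no negative pool, so it is disguised. Harris's inequality and (11) give
$$P(A_i)\ge\lambda\prod_{e\ni i}(1-\lambda^{|e|-1})\ge\lambda\exp\Big(-\frac g{\lambda^2}\sum_{e\ni i}\frac{\lambda^{|e|}}{|e|}\Big).$$
Summed over the free items, the inner sums total at most $\mu<n/\lambda$. By Jensen's inequality,
$$\mu':=\sum_{i\text{ free}}P(A_i)\ge\lambda n\,e^{-g/\lambda^3}.$$
In particular, $\mu'>2d$ for large $N$.

Each unrevealed status affects at most $1+g\Delta$ of the events $A_i$. By (9) and $n\ge n_0$,
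$$1+g\Delta\le2g^2\lambda^{-g-1}n/n_0 .$$
On $\mathcal E_x$, at most $d<\mu'/2$ of these events occur. By Fact 2, the conditional probability of $\mathcal E_x$ is at most
$$\exp\Big(-\frac{\mu'}{8(1+g\Delta)}\Big)\le\exp\Big(-\frac{\lambda^{g+2}e^{-g/\lambda^3}n_0}{16g^2}\Big).\tag{12}$$

Thus $P_{\rm iid}(\mathcal E_x)$ is at most the sum of (8), (10) and (12). As $x\to0$, the exponent in (12) is the smallest of the three. It equals $x^{\alpha+o(1)}N$, where $\alpha$ is the left side of (7). Since $\alpha<\beta_2$, the lemma follows. ∎

### D. Proof of Theorem 2

Fix an integer $r\ge1$. For a matrix $\mathbf X$ and a set $W$, let $\hat s(W,\mathbf X)$ be the largest $x\in\{1/r,2/r,\dots,1\}$ for which $\mathcal E_x$ holds. Put $\hat s=0$ if there is none.

Let $\mathbb E'$ denote expectation when $W$ and $\mathbf X$ are drawn independently from their marginals. By Lemma 4 and (1),
$$\mathbb E'\,2^{cN\hat s^{\beta_2}}\le1+O(r\sqrt N).$$
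The variational formula for relative entropy, followed by Jensen's inequality, gives
$$J\ge cN\,\mathbb E\hat s^{\beta_2}-\log\mathbb E'\,2^{cN\hat s^{\beta_2}}\ge cN(\mathbb E\hat s)^{\beta_2}-O(\log N).$$

Whenever at most $d$ items are disguised, $\hat s\ge(|\mathcal H|-T_-)/N-1/r$. So Lemma 3 gives $\mathbb E\hat s\ge s-1/r-o(1)$. Letting $N\to\infty$ and then $r\to\infty$, we obtain
$$\liminf J/N\ge c\,(s^+)^{\beta_2}.\tag{13}$$

Lemma 2 and (13) prove (4). For key-only algorithms $J=0$, so (13) forces $s\le0$. The bound $s\le q$ is immediate, and the remaining claims are in Lemma 3. ∎

## VII. The Secrecy Capacity

By Theorem 1(a), $\tau^*\le\tau_{\rm key}\le2/(1-\delta)$. We apply Theorem 2 with $\bar\tau=3/(1-\delta)$, so that $c$ does not depend on $R_f$. Its conditions are closed and $s$ lies in a bounded interval. They therefore also hold at the infimum of the achievable values.

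### A. Proof of Theorem 3

We use the following observation. If $\tau\ge1$ and one of $q-s$ and $\tau-q+s$ is at least $m$, then $f(\tau,s)\le G(\tau)$. In that case (4) implies $\tau\ge\tau_{\rm key}$.

(a) For key-only algorithms, $s\le0$. Hence $q-s\ge q$ and $\tau-q+s\ge p$, and adding these gives $\tau\ge1$. The observation applies, and Theorem 1(a) matches it.

(b) If $R_f=0$, every algorithm is key-only. If $p\ge1/2$, then $\tau\ge1$ and $\tau-q+s\ge p=m$, so the observation applies again. In the scarce range, $f(\tau,s)\le\tau$ and (4) give $\tau\ge h(p)/(1-\delta+R_f)=\tau_{\rm key}$. In the ample range with the i.i.d. prior and $p\ge p_U$, Theorem 2 gives $\tau\ge1=\tau_{\rm key}$.

(c) The second case is Theorem 1(c). In the first, $1<\tau_{\rm key}<2q$ and
$$(1-\delta)f(\tau_{\rm key},0)+R_f\tau_{\rm key}=h(p).$$
The partial derivatives of $f$ are
$$\partial_sf=\log\frac{q-s}{\tau-q+s},\qquad\partial_\tau f=\log\frac{\tau}{\tau-q+s}.\tag{14}$$
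In particular, $\partial_sf(\tau_{\rm key},0)>0$. Choose $1<\tau_1<\tau_{\rm key}$ and $1<\beta_1<\beta$. For small $s>0$, the gain in $f$ is linear in $s$, while $s^{\beta_1}=o(s)$. So both inequalities in (3) hold strictly at $\tau_{\rm key}$. By continuity, they hold at some smaller $\tau\ge\tau_1$.

(d) The inequality follows from (4) and $f(\tau,s)\le\tau$. Equality forces $s\le0$ and $f(\tau^*,s)=\tau^*$. The latter means
$$q-s=\tau^*-q+s=\tau^*/2 .$$
The first of these quantities is at least $q$, and the second is at least $p$. Hence $h(p)/(1-\delta+R_f)=\tau^*\ge2m$, which is the scarce range. Conversely, (b) gives equality in that range. ∎

### B. Proof of Theorem 4

Let $\tau_0$ be the value of $\tau^*$ at $R_f=0$. By Theorem 3(b) and the assumption on $\delta$,
$$1<\tau_0<2q,\qquad(1-\delta)f(\tau_0,0)=h(p).$$

*Lower bound on the gain.* Fix $1<\beta_1<\beta$ and put $s=R_f^{1/\beta_1}$. By (14), there is a constant $c_1>0$ such that $f(\tau_0-c_1s,s)>f(\tau_0,0)$ for all small $s>0$. For small $R_f$, the value $\tau=\tau_0-c_1s$ exceeds $\tau_1=(1+\tau_0)/2$, and $s^{\beta_1}=R_f\le R_f\tau$. So (3) holds, and
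$$\tau_0-\tau^*\ge c_1R_f^{1/\beta_1}.$$

*Upper bound on the gain.* Fix $\beta_2>\beta$ and apply (4) at $\tau^*\le\tau_0$. This gives
$$s\le s_2:=(R_f\tau_0/c)^{1/\beta_2},\qquad f(\tau^*,s)\ge f(\tau_0,0)-O(R_f).$$
For small $R_f$, we have $q-s_2\ge\tau_0/2$. Since $h$ decreases on $[1/2,1]$, it follows that $f(\tau^*,s)\le f(\tau^*,s_2)$. By (14), it also follows that $\partial_\tau f(\tau,s_2)\ge1$ on $[\tau^*,\tau_0]$. Therefore
$$
\begin{aligned}
\tau_0-\tau^*&\le f(\tau_0,s_2)-f(\tau^*,s_2)\\
&\le f(\tau_0,s_2)-f(\tau_0,0)+O(R_f)=O\big(R_f^{1/\beta_2}\big).
\end{aligned}
$$

Let $\beta_1\uparrow\beta$ and $\beta_2\downarrow\beta$. Since $C_s(R_f)-C_s(0)=h(p)(\tau_0-\tau^*)/(\tau_0\tau^*)$, the gain is $R_f^{1/\beta+o(1)}$. For key-only algorithms, the same upper bound applies with $s_2=0$ and gives $O(R_f)$. ∎

## VIII. Conclusions

At constant prevalence, the rate $1-\delta+R_f$ is attained exactly when it is at most $h(p)/(2\max\{p,1-p\})$. Sending only keys is optimal for all $\delta$ and $R_f$ exactly when $p\ge1/2$. Below that prevalence, reports can improve the balance of the outcomes at a cost that is superlinear in the saving, and hence negligible for small savings. We determined the exponent of this cost.

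Several questions remain. We do not have the exact capacity where reports help. We have not decided whether they help on the surface $R_f=\delta h(p)$ with $p<p_U$. Under the fixed prior, the ample range with $p_U\le p<1/2$ is also undecided, because Ungar's theorem concerns independent items.
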